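# Hankel norm synthesis is hard to approximate even with state feedback

Claude

*Autonomous unpublished manuscript*

**Abstract** Given a linear plant with $n$ states, all of them measured, we look for a stabilizing static gain which minimizes the Hankel norm of the closed loop. For the $H_2$- and $H_\infty$-norms this problem has an exact convex formulation. We show that for the Hankel norm and multi-input plants it is NP-hard to come within a factor $cn$ of the optimum, where $c>0$ is an absolute constant. The order of this bound is optimal, because the factor $n$ is reached by one semidefinite program. The lower bound also holds for strictly proper output feedback controllers of full order. If $k\leqslant n$ additional controller states are granted, a factor of order $n/(k+1)$ remains hard. For polynomially bounded data we obtain these lower bounds with $\log n$ in place of the factor $n$.

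**Keywords** System memory · Hankel norm · state feedback · full-order controller · NP-hardness · approximation ratio

## 1 Introduction

The Hankel norm measures how much of the energy fed into a system in the past can reappear at its output in the future. Dao and Noll [7] proposed to reduce ringing by minimizing this norm over the tunable parameters of a controller. Their bundle method comes with a local convergence certificate, and they liken their approach to $H_2$- and $H_\infty$-design. This raises the question of what a global certificate could achieve.

For arbitrary controller structures the answer is known and has nothing to do with the norm. Stabilization by bounded or decentralized gains is NP-hard [4], and so is stabilization by static output feedback [1, 3, 14, 15]. These results do not apply to unstructured state feedback or to full-order output feedback. There stabilization is easy, and $H_2$- and $H_\infty$-synthesis reduce to Riccati equations or linear matrix inequalities [8, 17]. The Hankel norm might be expected to behave in the same way. It is a convex function of the closed-loop transfer matrix [5], and for system reduction it even admits an explicit solution [12], whereas $H_\infty$-reduction is NP-hard [11].

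We show that in feedback design the roles are reversed. For multi-input plants of order $n$, it is NP-hard to approximate the optimal Hankel norm over static state feedback gains within a factor $cn$. The same is true for strictly proper full-order controllers. Since $H_\infty$-techniques give a factor $O(n)$, no polynomial-time method improves on their worst-case guarantee by more than a constant, unless P = NP. We know of no earlier hardness result for either problem.

The mechanism is a shortage of poles. A slow part of our plant forces the closed-loop transfer function to vary by a large amount between two points. Each slow pole contributes at most twice the Hankel norm to this variation, so many slow poles are needed. They must be taken from a bank of oscillators, which can spare them only if a given graph has a large independent set. The encoding by sign conditions is related to those for robust nonsingularity and P-matrices [6, 16]. Separation in frequency, as a way to impose many conditions on one system, is also used in [1, 11].

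Section 2 states the problems, and Sect. 3 gives the upper bound. Sections 4 and 5 provide an analytic and a combinatorial tool. The plant is constructed in Sect. 6 and analyzed in Sects. 7 and 8. The main theorems follow in Sect. 9.

### Notation

System theory follows [18]. Vectors and matrices carry the Euclidean and spectral norms $\|\cdot\|$. For a vector, $\|\cdot\|_\infty$ is the maximum norm, and for a stable system it is the $H_\infty$-norm. The Hankel norm is $\|\cdot\|_H$. Poles and eigenvalues are counted with multiplicity. Complexity statements refer to the Turing model with rational data.

## 2 Hankel synthesis without structural constraints

Consider a plant of order $n$,

$$P:\quad \dot x=Ax+B_1w+B_2u,\qquad z=C_1x+D_{12}u,\qquad y=C_2x+D_{21}w, \tag{1}$$

and let $T(K)$ be the closed-loop channel $w\to z$ under $u=Ky$. We study the program

$$\begin{array}{ll}\text{minimize}&\|T(K)\|_H\\ \text{subject to}&K\text{ stabilizes (1) internally},\quad K\in\mathcal K,\end{array} \tag{2}$$

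which is [7, (14)], for two classes $\mathcal K$.

- *State feedback.* Here $y=x$, and $\mathcal K$ consists of all controllers of order at most $k$. The infimum of (2) is denoted by $\gamma_k(P)$. Thus $\gamma_0(P)$ refers to static gains.
- *Output feedback.* Here $\mathcal K$ consists of all strictly proper controllers of order at most $n+k$. The infimum is denoted by $\gamma_k^{\rm of}(P)$.

In both cases $T(K)$ is strictly proper, so the extended Hankel norm of [7] agrees with the usual one.

We call $P$ an *effort plant* if $y=x$, $z=u$, the pair $(A,B_2)$ is controllable, and all eigenvalues of $A$ have positive real part. Program (2) then asks for stabilization with the least ringing in the control signal.

## 3 Approximation by $H_\infty$-techniques

Let $G$ be stable and strictly proper of order $\nu$. By [7, Lemma 2] we have $\|G\|_H\leqslant\|G+D\|_\infty$ for every constant matrix $D$. Conversely, Glover's bounds [12, Corollary 9.3] give

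$$\|G\|_\infty\leqslant2\nu\|G\|_H,\qquad \min_{D}\|G+D\|_\infty\leqslant\nu\|G\|_H. \tag{3}$$

The minimum may be taken over real $D$, by convexity and symmetry under conjugation. Standard $H_\infty$-arguments now yield the following

**Proposition 1** *Let $y=x$, and let $(A,B_2)$ be stabilizable.*

(i) *Every solution $(Q,Y,D,\gamma)$ of*

$$Q\succ0,\qquad\begin{bmatrix}AQ+B_2Y+(AQ+B_2Y)^\top&B_1&(C_1Q+D_{12}Y)^\top\\ B_1^\top&-\gamma I&D^\top\\ C_1Q+D_{12}Y&D&-\gamma I\end{bmatrix}\prec0 \tag{4}$$

*gives a stabilizing gain $K=YQ^{-1}$ with $\|T(K)\|_H<\gamma$. The infimum of $\gamma$ subject to (4) is at most $n\gamma_0(P)$.*

(ii) *For an effort plant, a stabilizing gain with $\|T(K)\|_H\leqslant3n\gamma_0(P)$ can be computed in polynomial time.*

*Proof* 1. By the bounded real lemma, (4) holds for some $Q$ with $Y=KQ$ if and only if $K$ is stabilizing and $\|T(K)+D\|_\infty<\gamma$. Now (i) follows from (3).

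2. Let $W_i$ solve $AW_i+W_iA^\top=B_iB_i^\top$, so that $W_2\succ0$. Put $Q_\gamma=\gamma^2W_2-W_1$ and $\gamma_\infty=\inf\{\gamma>0:Q_\gamma\succ0\}$. If a stabilizing gain satisfies $\|T(K)\|_\infty<\gamma$, then for some $Q\succ0$,

$$(A+B_2K)Q+Q(A+B_2K)^\top+B_1B_1^\top+\gamma^{-2}QK^\top KQ\prec0. \tag{5}$$

Completing the square gives $A(Q_\gamma-Q)+(Q_\gamma-Q)A^\top\succ0$, hence $Q_\gamma\succ Q$. With (3) we obtain $\gamma_\infty\leqslant2n\gamma_0(P)$.

Conversely, for $\gamma>\gamma_\infty$ the choice $Q=Q_\gamma$, $K=-\gamma^2B_2^\top Q_\gamma^{-1}$ makes the left side of (5) zero. By controllability this gain is stabilizing, and $\|T(K)\|_\infty\leqslant\gamma$. If $B_1\ne0$, bisection finds a rational $\gamma\in(\gamma_\infty,\frac32\gamma_\infty]$ in polynomial time. If $B_1=0$, take $\gamma=1$. □

*Remark 1* For strictly proper full-order controllers, the change of variables of [17] leads to an analogue of (4), again with a free variable $D$. The closed loop has order $2n$, so the factor is $2n$.

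## 4 Poles and the variation of a transfer function

We need to know how far a transfer function can move for a given Hankel norm. Estimates of this Bernstein type are familiar for rational functions, see e.g. [2]. We prove the version required here.

**Lemma 1** *Let $g$ be a real, scalar, stable and strictly proper transfer function with at most $\nu$ poles, and let $\rho>0$.*

(i) *If all poles satisfy $\operatorname{Re}\lambda\geqslant-\rho$, then $|g(s)|\leqslant2\nu\rho\|g\|_H/\operatorname{Re}s$ for $\operatorname{Re}s>0$.*

(ii) *If at most $\nu_0$ poles satisfy $|\lambda|\leqslant\rho$, then for $0<s_1<s_2$,*

$$|g(s_2)-g(s_1)|\leqslant(2\nu_0+2\nu s_2/\rho)\,\|g\|_H.$$

*Proof* Let $h$ be the impulse response and $\lambda_l$ the poles. The operator $(\Gamma f)(t)=\int_0^\infty h(t+t')f(t')\,\mathrm dt'$ on $L^2(0,\infty)$ is self-adjoint and has norm $\|g\|_H$. Its range lies in the space spanned by the modes of $g$. This space is closed under conjugation, and it has the Takenaka–Malmquist orthonormal basis, with Laplace transforms

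$$f_l(s)=\frac{\sqrt{2|\operatorname{Re}\lambda_l|}}{s-\lambda_l}\prod_{l'<l}\frac{s+\bar\lambda_{l'}}{s-\lambda_{l'}}.$$

For $\operatorname{Re}s>0$ put $\chi(t)=e^{-st}$. Then $-g'(s)=\langle\Gamma\chi,\bar\chi\rangle$. In this expression $\chi$ and $\bar\chi$ may be replaced by their projections onto the space of modes, and both projections have squared norm $\sum_l|f_l(s)|^2$. Therefore

$$|g'(s)|\leqslant\|g\|_H\sum_l\frac{2|\operatorname{Re}\lambda_l|}{|s-\lambda_l|^2}. \tag{6}$$

In case (i) each term is at most $2\rho/(\operatorname{Re}s)^2$, and we integrate horizontally from $s$ to infinity.

For (ii) we integrate over $[s_1,s_2]$. For $s>0$ we have $|s-\lambda_l|\geqslant s+|\operatorname{Re}\lambda_l|$, so each term has integral at most $2$. We also have $|s-\lambda_l|\geqslant|\lambda_l|$, so a term with $|\lambda_l|>\rho$ has integral at most $2s_2/\rho$. □

## 5 Kernel vectors supported on independent sets

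**Definition 1** An *instance* consists of

- a graph with vertices $1,\dots,N$ and edge set $\mathcal E$, without isolated vertices;
- a rational $d\times N$ matrix $V$ with entries in $[-1,1]$;
- an integer $\sigma$ with $5\leqslant\sigma\leqslant N$, and a number $\tau$ such that $1/\tau\geqslant2$ is an integer.

It is *positive* if, for some independent set $S$, the vectors in $\ker V$ supported on $S$ form a space of dimension at least $\sigma$. It is *negative* if for every $\xi\in\mathbb R^N\setminus\{0\}$ with $\|V\xi\|_\infty\leqslant2\tau\|\xi\|_\infty$ there is an edge $\{a,b\}$ with $|\xi_a|,|\xi_b|\geqslant2\tau\|\xi\|_\infty$.

**Lemma 2** *It is NP-hard to distinguish positive from negative instances in each of the following classes.*

(i) *Instances with $\sigma\geqslant c_0|\mathcal E|$, for a suitable absolute constant $c_0>0$.*

(ii) *Instances with $\tau=1/20$, entries of $V$ in $\{0,\pm1\}$, and $2\sigma\geqslant\log_2(8|\mathcal E|+2)$, in which $d$ and $4^\sigma$ are bounded by a fixed polynomial in $|\mathcal E|$.*

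*Proof* 1. We use the following form of the PCP theorem [9, Proposition 2.1.2]. Consider formulas with three distinct variables per clause and five occurrences of each variable. For some $\varepsilon_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which at most a fraction $1-\varepsilon_0$ of the clauses can be satisfied.

Let there be $L$ clauses, with $L$ large. Take the $N=3L$ occurrences of literals as vertices. Join two of them if they belong to the same clause or are negations of each other. Then $|\mathcal E|\leqslant9L$, and the independence number is the largest number of simultaneously satisfiable clauses. Put

$$d=\lfloor(1-\varepsilon_0)L\rfloor,\qquad\sigma=L-d,\qquad V=\big[(a/N)^l\big]_{0\leqslant l<d,\ 1\leqslant a\leqslant N},\qquad2\tau=(2N)^{-N}.$$

We have $\sigma\geqslant\varepsilon_0|\mathcal E|/9$. A satisfiable formula gives an independent set of size $L$, hence a positive instance.

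Now let the independence number be at most $d$. Suppose that $\|\xi\|_\infty=|\xi_{a_0}|=1$, that $\|V\xi\|_\infty\leqslant2\tau$, and that $S=\{a:|\xi_a|\geqslant2\tau\}$ is independent. The polynomial

$$\pi(t)=\prod_{a\in S\setminus\{a_0\}}\frac{Nt-a}{a_0-a}$$

has degree less than $d$, and the moduli of its coefficients sum to at most $(2N)^{d-1}$. Hence $|\sum_a\pi(a/N)\xi_a|\leqslant2\tau(2N)^{d-1}$. In this sum the term $a_0$ has modulus $1$, the other terms from $S$ vanish, and each remaining term has modulus at most $2\tau(2N)^{d-1}$. This gives $1\leqslant2\tau(N+1)(2N)^{d-1}<1$, a contradiction. So the instance is negative.

2. For (ii) we start from the following NP-complete problem [10, LO4]: given triples of $L$ Boolean variables, is there an assignment making exactly one variable of each triple true?

For each variable $a$ take an edge $\{a,a'\}$, and put $\ell=\xi_1+\xi_{1'}$. The rows of the matrix are the linear forms $\xi_a+\xi_{a'}-\ell$ for the variables, and $\xi_{a_1}+\xi_{a_2}+\xi_{a_3}-\ell$ for the triples. Our instance consists of $\sigma=5+\lceil\log_2L\rceil$ disjoint copies, with block diagonal $V$ and $\tau=1/20$. Since $|\mathcal E|=\sigma L$, the size conditions hold. A solution gives a kernel vector in each copy, with one entry $1$ and one entry $0$ on every edge. The instance is then positive.

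Suppose the instance is not negative. Then one copy carries a vector with $\|\xi\|_\infty=1$, on which all the forms have modulus at most $0.1$, and which has an entry of modulus less than $0.1$ on every edge. The other entry of each edge is within $0.2$ of $\ell$. Thus $|\ell|\geqslant0.8$, and there are $\hat\xi_a\in\{0,1\}$ with $|\xi_a-\hat\xi_a\ell|\leqslant0.2$. For each triple,

$$|\hat\xi_{a_1}+\hat\xi_{a_2}+\hat\xi_{a_3}-1|\,|\ell|\leqslant0.7.$$

So $\hat\xi$ is a solution. □

## 6 Construction of the plant

Fix an instance, and put $m=2|\mathcal E|$ and $n=4m+2$. Note that $\sigma\leqslant N\leqslant m$. With $\Omega=\max\{100,n,d,1/\tau\}$ we set

$$\varepsilon=\Omega^{-5},\qquad\eta=\Omega^{-12},\qquad\rho=\Omega^{-37},\qquad s_2=\Omega^{-39},\qquad s_1=4^{-\sigma}s_2.$$

Let $j=1,\dots,m$ enumerate the pairs consisting of an edge $\{a,b\}$, $a<b$, and a sign $\pm$. To each $j$ we attach the linear forms

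$$\alpha_j(\xi)=\xi_a\pm\tau\xi_b,\qquad\beta_j(\xi)=\tau\xi_a\pm\xi_b,$$

two complex states $p_j,q_j$, and a complex control $u_j$. The real and imaginary parts of these states and controls form the vectors $x_{\rm f}\in\mathbb R^{4m}$ and $u_{\rm f}\in\mathbb R^{2m}$. Define the $4m\times N$ matrix $J$ by

$$(J\xi)^\top x_{\rm f}=\sum_j\big(\alpha_j(\xi)\operatorname{Re}p_j+\beta_j(\xi)\operatorname{Re}q_j\big).$$

For an edge $\{a,b\}$, the entry $\xi_a$ is half the sum of its two forms $\alpha_j$, and $\xi_b$ is half the difference of its two forms $\beta_j$. Choosing one incident edge for each vertex therefore gives a matrix $\Lambda$ with $\Lambda J=I$. Its rows have disjoint supports and two nonzero entries $\pm\frac12$ each. Define the $4m\times(4m+d)$ matrix $E$ by

$$E^\top v=(v-J\Lambda v,\ V\Lambda v). \tag{7}$$

From $\|\Lambda\|\leqslant1$, $\|J\|\leqslant\sqrt\Omega$ and $\|V\|\leqslant\Omega$ we get $\|E\|\leqslant2\Omega$.

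The fast part of the plant has the disturbance term $\varepsilon Ew_{\rm f}$, where $w_{\rm f}\in\mathbb R^{4m+d}$. Let $E_j^p$ be the complex row whose real and imaginary parts are the rows of $E$ belonging to $\operatorname{Re}p_j$ and $\operatorname{Im}p_j$. Define $E_j^q$ likewise. The dynamics are

$$\begin{aligned}\dot p_j&=\mathrm ij\,p_j+\eta(2p_j-q_j)+u_j+\varepsilon E_j^pw_{\rm f},\\ \dot q_j&=\mathrm ij\,q_j+\eta p_j+\varepsilon E_j^qw_{\rm f}.\end{aligned} \tag{8}$$

The slow part has state $x_{\rm s}\in\mathbb R^2$ and scalar inputs $u_{\rm s},w_{\rm s}$:

$$\dot x_{\rm s}=A_{\rm s}x_{\rm s}+B_{\rm s}u_{\rm s}+\begin{bmatrix}\sigma\\0\end{bmatrix}w_{\rm s},\qquad A_{\rm s}=\begin{bmatrix}s_1&0\\0&s_2\end{bmatrix},\qquad B_{\rm s}=\begin{bmatrix}1\\1\end{bmatrix}. \tag{9}$$

Let $P$ be the real plant (8), (9), with $y=x=(x_{\rm f},x_{\rm s})$, $z=u=(u_{\rm f},u_{\rm s})$ and $w=(w_{\rm f},w_{\rm s})$. We write $A,B_1,B_2$ for its matrices. The pair $(A,B_2)$ is controllable, and $A$ has the eigenvalues $s_1,s_2$ and the double eigenvalues $\eta\pm\mathrm ij$. So $P$ is an effort plant of order $n$.

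For output feedback we use a second plant. Let $K_0$ be the gain given by

$$u_j=-2(\eta+\rho)p_j+(\eta-\rho^2/\eta)q_j,$$

together with the unique feedback from $x_{\rm s}$ to $u_{\rm s}$ which places the slow eigenvalues at $-\rho\pm\mathrm i$. The remaining eigenvalues of $A+B_2K_0$ are the double eigenvalues $-\rho\pm\mathrm ij$. Put

$$P':\quad\dot x=(A+B_2K_0)x+B_1w+B_2u',\qquad z=K_0x+u',\qquad y=w. \tag{10}$$

This plant is stable and satisfies the standard regularity assumptions of $H_2$- and $H_\infty$-synthesis. Both plants can be written down in time polynomial in the size of the instance.

## 7 Using idle states as memory

For a positive instance, $\sigma$ of the fast states can be shielded from $w_{\rm f}$. A static gain may then use them as the states of a filter. We construct the filter first.

**Lemma 3** *There is a real, stable, strictly proper transfer function $g$ of order $\sigma$ with $g(s_1)=-\sigma$, $g(s_2)=0$ and $\|g\|_H\leqslant5$.*

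*Proof* Put $\mu_l=4^ls_1$, so that $\mu_\sigma=s_2$, and let

$$g_0(s)=\sum_{l<\sigma}\frac{\mu_l}{s+\mu_l}-\kappa\,\frac{\mu_\sigma}{s+\mu_\sigma},\qquad\kappa=2\sum_{l<\sigma}\frac{\mu_l}{s_2+\mu_l}\leqslant\frac23,$$

where the sums start at $l=1$. Then $g_0(s_2)=0$. Since $\sigma\geqslant5$, we also have $g_0(s_1)\geqslant\frac45(\sigma-1)-\frac23\geqslant\sigma/2$.

Take $g=-\sigma g_0/g_0(s_1)$. Its Hankel operator has the kernel $\sum_lr_le_l(t)e_l(t')$, where $e_l(t)=\sqrt{2\mu_l}\,e^{-\mu_lt}$ and $|r_l|\leqslant1$. Its norm is therefore at most that of the Gram matrix of the $e_l$. This matrix has unit diagonal and entries $2\sqrt{\mu_l\mu_{l'}}/(\mu_l+\mu_{l'})\leqslant2\cdot2^{-|l-l'|}$, so its row sums are at most $5$. □

**Proposition 2** *If the instance is positive, then $\gamma_0(P)<6$. Moreover, an observer-based controller of order $n$ stabilizes $P'$ with closed-loop Hankel norm less than $6$.*

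*Proof* 1. Let $S$ be the independent set of Definition 1. For an index $j$ with edge $\{a,b\}$, $a<b$, put $t_j=\tau$ if $b\notin S$, and $t_j=1/\tau$ otherwise. Then $\beta_j(\xi)=t_j\alpha_j(\xi)$ for all $\xi$ supported on $S$. Introduce $\theta_j=p_j+t_jq_j$, and apply

$$u_j=-\big(1+\mathrm ij+\eta(2+t_j)\big)\theta_j+\eta(1+t_j)^2q_j+\tilde u_j, \tag{11}$$

with a new input $\tilde u$. Regarding $\theta$ and $\tilde u$ as vectors in $\mathbb R^{2m}$, we obtain

$$\dot\theta=-\theta+Mw_{\rm f}+\tilde u,\qquad\dot q_j=(\mathrm ij-\eta t_j)q_j+\eta\theta_j+\varepsilon E_j^qw_{\rm f}. \tag{12}$$

Here $M$ is the real matrix formed from the rows $\varepsilon(E_j^p+t_jE_j^q)$, so $\|M\|\leqslant3\varepsilon\Omega^2$.

Let $\tilde u=0$ and $\|w_{\rm f}\|_{L^2}\leqslant1$, with zero initial state. As $1/\Omega\leqslant t_j\leqslant\Omega$, equations (12) give

$$\|\theta\|_{L^2}\leqslant3\varepsilon\Omega^2,\qquad\eta\|q\|_{L^2}\leqslant\Omega(\eta\|\theta\|_{L^2}+2\varepsilon\Omega)\leqslant3\varepsilon\Omega^2.$$

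By (11), $\|u_{\rm f}\|_{L^2}\leqslant3\varepsilon\Omega^3+12\varepsilon\Omega^4\leqslant1$. The channel $T_{\rm f}:w_{\rm f}\to u_{\rm f}$ thus has $\|T_{\rm f}\|_H\leqslant1$.

2. If $\xi\in\ker V$ is supported on $S$, then $(J\xi)^\top x_{\rm f}=\sum_j\alpha_j(\xi)\operatorname{Re}\theta_j$, and $E^\top J\xi=0$ by (7). This linear form in $\theta$ therefore annihilates the range of $M$. The map $\xi\mapsto(\alpha_j(\xi))_j$ is injective, because the graph has no isolated vertices. Hence there is a $2m\times\sigma$ matrix $U$ with

$$U^\top U=I,\qquad U^\top M=0.$$

3. Let $(A_g,B_g,C_g)$ be a stable realization of order $\sigma$ of the function $g$ in Lemma 3. Let $\Pi$ be the matrix with rows $-C_g(s_iI-A_g)^{-1}$, $i=1,2$. Then

$$\Pi A_g=A_{\rm s}\Pi+B_{\rm s}C_g,\qquad\Pi B_g=(\sigma,0)^\top. \tag{13}$$

Choose $K_{\rm s}$ such that $A_{\rm s}+B_{\rm s}K_{\rm s}$ is stable. For $\delta>0$ define successively the following linear functions of the plant state:

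$$\psi=\delta^{-1}U^\top\theta,\qquad\zeta=\psi+\sigma^{-1}B_gx_{{\rm s},1},\qquad\tilde x=x_{\rm s}-\Pi\zeta,$$

$$u_{\rm s}=C_g\zeta+K_{\rm s}\tilde x,\qquad\omega=A_g\zeta-\sigma^{-1}B_g(s_1x_{{\rm s},1}+u_{\rm s}),\qquad\tilde u=\delta U(\psi+\omega).$$

Together with (11), this is a static state feedback $u=Kx$.

From (12) we get $\dot\psi=\omega$. Put $\theta^\perp=(I-UU^\top)\theta$. Then (9), (12) and (13) give

$$\dot{\tilde x}=(A_{\rm s}+B_{\rm s}K_{\rm s})\tilde x,\qquad\dot\zeta=A_g\zeta+B_gw_{\rm s},\qquad\dot\theta^\perp=-\theta^\perp+Mw_{\rm f}.$$

The variables $(\tilde x,\zeta,\theta^\perp,q)$ are coordinates on the state space. In these coordinates the closed loop is block triangular with stable diagonal blocks.

4. The input $w_{\rm f}$ excites neither $\tilde x$ nor $\zeta$. It therefore produces $\tilde u=0$ and $u_{\rm s}=0$. The input $w_{\rm s}$ produces $u_{\rm s}=gw_{\rm s}$ and $\theta^\perp=0$. The resulting signals $\psi,\omega$ do not depend on $\delta$, so $\theta,\tilde u,q,u_{\rm f}$ are proportional to $\delta$. Consequently

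$$T(K)=\begin{bmatrix}T_{\rm f}&\delta T_\times\\0&g\end{bmatrix},$$

with a stable $T_\times$ independent of $\delta$. Hence $\|T(K)\|_H\leqslant5+\delta\|T_\times\|_H<6$ for small $\delta$.

5. For $P'$ take the controller

$$\dot x_K=(A+B_2K)x_K+B_1y,\qquad u'=(K-K_0)x_K.$$

It is observer-based in the sense of [7, Example 1]. The error $x-x_K$ obeys the unforced stable equation with matrix $A+B_2K_0$. So the loop is internally stable, and its transfer matrix is again $T(K)$. □

## 8 Counting slow poles

For a negative instance, no controller of moderate Hankel norm can spare a single fast state.

**Proposition 3** *Let the instance be negative. Consider an internally stable system*

$$\dot x_{\rm cl}=\mathcal Ax_{\rm cl}+\mathcal Bw,\qquad u=\mathcal Cx_{\rm cl},\qquad x_{\rm cl}=(x,x_K),$$

*of order at most $3n$, whose first $n$ equations are (8), (9). If its transfer matrix $T$ satisfies $\|T\|_H\leqslant n$, then at least $4m$ eigenvalues of $\mathcal A$ satisfy $\operatorname{Re}\lambda<-\rho$.*

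*Proof* 1. We first bound the transfer matrix $X(s)$ from $w$ to $x_{\rm f}$, which is stable. By (3), $\|T\|_\infty\leqslant6\Omega^2$. The forcing terms in (8) therefore have gain at most $1+6\Omega^2\leqslant\Omega^3/2$ on $\operatorname{Re}s\geqslant0$.

Let $P_j^\pm(s)$ be the row of $X(s)$ for $\operatorname{Re}p_j$, plus or minus $\mathrm i$ times the row for $\operatorname{Im}p_j$. Define $Q_j^\pm(s)$ likewise. Up to a factor $\sqrt2$, this is a unitary change of coordinates. It splits (8) into $2m$ blocks with matrices

$$(\eta\pm\mathrm ij)I+\eta Z,\qquad Z=\begin{bmatrix}1&-1\\1&-1\end{bmatrix},\qquad Z^2=0,\quad\|Z\|=2.$$

When $|s-\eta\mp\mathrm ij|\geqslant\eta$, the resolvent of such a block has norm at most $3/|s-\eta\mp\mathrm ij|$. On the imaginary axis this yields

$$\|X\|_\infty\leqslant3\Omega^3/\eta=3\Omega^{15}. \tag{14}$$

It also shows, for every unit vector $e$, that

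$$\big\|\big(P_j^\pm(s)e,\ Q_j^\pm(s)e\big)\big\|\leqslant3\Omega^3\qquad\text{if }\operatorname{Re}s\geqslant0,\ |\operatorname{Im}s\mp j|\geqslant1. \tag{15}$$

2. Suppose the real spectral subspace of $\mathcal A$ for $\operatorname{Re}\lambda<-\rho$ has dimension less than $4m$. Then there is a real unit vector $v$ such that the form $v^\top x_{\rm f}$ vanishes on this subspace. All poles of $v^\top X(s)$ then satisfy $\operatorname{Re}\lambda\geqslant-\rho$. By Lemma 1(i) and (14), for every real unit vector $e$ and $\operatorname{Re}s>0$,

$$|v^\top X(s)e|\leqslant\frac{6\Omega\rho\cdot3\Omega^{15}}{\operatorname{Re}s}\leqslant\frac{\Omega^{-20}}{\operatorname{Re}s}. \tag{16}$$

As $T$ is strictly proper, $sX(s)\to[\,\varepsilon E\ \ 0\,]$ for real $s\to+\infty$. Hence $\|E^\top v\|\leqslant\Omega^{-15}$. With $\xi=\Lambda v$, formula (7) gives

$$\|v-J\xi\|\leqslant\Omega^{-15},\qquad\|V\xi\|\leqslant\Omega^{-15}. \tag{17}$$

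3. By (17), $\frac12\leqslant\|J\xi\|\leqslant2$. Since $\|J\xi\|\leqslant\frac32\sqrt{2m}\,\|\xi\|_\infty$, we have $\|\xi\|_\infty\geqslant1/\Omega$. Thus $\|V\xi\|_\infty\leqslant2\tau\|\xi\|_\infty$, and Definition 1 provides an edge $\{a,b\}$, $a<b$, with $|\xi_a|,|\xi_b|\geqslant2\tau\|\xi\|_\infty$.

Let $j$ belong to this edge and to the sign for which $\xi_a$ and $\pm\xi_b$ have opposite signs. Then $\alpha=\alpha_j(\xi)$ and $\beta=\beta_j(\xi)$ have opposite signs, and their moduli lie between $\tau\|\xi\|_\infty$ and $\|\xi\|_\infty$. In particular, $|\alpha|\geqslant\Omega^{-2}$, and the point

$$s_*=\mathrm ij-\eta\beta/\alpha$$

satisfies $\operatorname{Re}s_*\geqslant\eta\tau\geqslant\Omega^{-13}$. From (14), (16) and (17) we conclude that

$$|(J\xi)^\top X(s_*)e|\leqslant\Omega^{-7}+3\leqslant4 \tag{18}$$

for every real unit vector $e$.

4. The first $4m$ coordinates of $w$ are indexed like those of $x_{\rm f}$. Choose for $e$ the coordinate vector belonging to $\operatorname{Im}q_j$. The corresponding row of $J$ is zero. By (7), the corresponding column of $E$ is therefore the coordinate vector of $\operatorname{Im}q_j$. The second equation in (8) now reads

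$$(s-\mathrm ij)\,Q_j^+(s)e-\eta P_j^+(s)e=\mathrm i\varepsilon.$$

At $s=s_*$ this becomes

$$\alpha P_j^+(s_*)e+\beta Q_j^+(s_*)e=-\mathrm i\varepsilon\alpha/\eta,$$

and the right side has modulus at least $\Omega^5$. On the other hand,

$$(J\xi)^\top X(s_*)e=\frac12\sum_{j'}\sum_\pm\big(\alpha_{j'}(\xi)P_{j'}^\pm(s_*)e+\beta_{j'}(\xi)Q_{j'}^\pm(s_*)e\big).$$

Estimate (15) applies to all terms except $(j,+)$. Since $\|J\xi\|\leqslant2$, these terms contribute at most $6m\Omega^3\leqslant2\Omega^4$. Hence

$$|(J\xi)^\top X(s_*)e|\geqslant\tfrac12\Omega^5-2\Omega^4>4,$$

which contradicts (18). □

**Corollary 1** *If the instance is negative and $0\leqslant k\leqslant n$, then $\gamma_k(P)$ and $\gamma_k^{\rm of}(P')$ are at least $\sigma/(2k+5)$.*

*Proof* Take an admissible stabilizing controller, with closed-loop transfer matrix $T$. As $\sigma\leqslant n$, we may assume $\|T\|_H\leqslant n$. Proposition 3 then applies; for $P'$ we put $u=z$.

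For $P$ the closed loop has at most $n+k$ eigenvalues. So at most $n+k-4m=k+2$ of them satisfy $|\lambda|\leqslant\rho$.

For $P'$ the closed-loop eigenvalues are those of the controller and those of $A+B_2K_0$. The latter have real part exactly $-\rho$ and modulus greater than $\rho$. The $4m$ eigenvalues of Proposition 3 therefore belong to the controller. Again at most $k+2$ closed-loop eigenvalues satisfy $|\lambda|\leqslant\rho$.

Let $g$ be the entry of $T$ from $w_{\rm s}$ to $u_{\rm s}$. By (9), the transfer functions from $w_{\rm s}$ to $x_{\rm s}$ are $(g(s)+\sigma)/(s-s_1)$ and $g(s)/(s-s_2)$. Both are stable, so $g(s_1)=-\sigma$ and $g(s_2)=0$. Lemma 1(ii) gives

$$\sigma\leqslant\big(2(k+2)+6ns_2/\rho\big)\|g\|_H\leqslant(2k+5)\|T\|_H.\qquad\square$$

## 9 Hardness of approximation

We can now establish the main result.

**Theorem 1** *There is an absolute constant $c>0$ such that, for effort plants $P$ of order $n$ with rational data, it is NP-hard to distinguish between the cases*

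(a) $\gamma_0(P)<6$;

(b) $\gamma_k(P)\geqslant cn/(k+1)$ *for all* $0\leqslant k\leqslant n$.

*The same holds, with $\gamma_k^{\rm of}$ in place of $\gamma_k$, for stable plants with $y=w$ and $D_{12}=I$. In that setting (a) may be required to hold with an observer-based controller.*

*Proof* Apply the construction of Sect. 6 to the instances of Lemma 2(i). Positive instances give (a) by Proposition 2. Since $n=8|\mathcal E|+2\leqslant10|\mathcal E|$, we have $\sigma\geqslant c_0n/10$. By Corollary 1, negative instances give (b) with $c=c_0/50$. Formulas of bounded size can be decided by enumeration, so we may assume $n$ large enough for (a) and (b) to exclude each other. □

The plants in this proof have entries of polynomial bit length, but their time scales are exponentially far apart. The next result shows that the hardness does not depend on this.

**Theorem 2** *Theorem 1 remains true, with $\frac1{10}\log_2n$ in place of $cn$, for plants whose dimensions, numerators and denominators are bounded by a fixed polynomial in $n$. In particular, approximating $\gamma_0$ or $\gamma_0^{\rm of}$ within any constant factor is strongly NP-hard.*

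*Proof* Use the instances of Lemma 2(ii). Then $\sigma\geqslant\frac12\log_2n$, and $\Omega$ and $4^\sigma$ are polynomially bounded in $n$. The entries of $E$ are bounded multiples of $1/40$. Each entry of $P$ and $P'$ is given by one of finitely many rational expressions in $\Omega$, $4^\sigma$, $\sigma$, $j$ and an entry of $E$. Its numerator and denominator are therefore polynomially bounded. Proposition 2 and Corollary 1 apply as before. □

**Corollary 2** *Suppose* P $\neq$ NP, *and let $k=k(n)\leqslant n$ be computable in time polynomial in $n$. No polynomial-time algorithm returns, for every effort plant, a stabilizing controller $K$ of order at most $k$ with*

$$\|T(K)\|_H\leqslant\frac{c\,n}{6(k+1)}\,\gamma_0(P).$$

*In particular, for static state feedback on effort plants, the best approximation factor achievable in polynomial time is of order $n$.*

*Proof* The returned value would be less than $cn/(k+1)$ in case (a), and at least this number in case (b). The comparison can be made in polynomial time, since $\|T(K)\|_H^2$ is the largest eigenvalue of the product of two rational Gramians. The last claim follows from the case $k=0$ and Proposition 1(ii). □

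*Remark 2* For the $H_\infty$-norm, dynamic state feedback offers no advantage over static gains [13]. For the Hankel norm, Corollary 2 shows that even $o(n)$ additional states do not allow a polynomial-time method to come within a constant factor of the best static gain.

*Remark 3* The Hankel norm is invariant under transposition. The bounds for static gains therefore also hold for the choice of the gain of a Luenberger observer, when the channel from measurement noise to a weighted estimation error is assessed.

*Remark 4* The numbers of controls and disturbances grow with $n$ in our construction. We make no claim for single-input plants or for controllers of unrestricted order. In the output feedback case, strict properness is used in step 2 of the proof of Proposition 3, and controllers with direct transmission are not covered.

## 10 Conclusion

We have shown that Hankel synthesis is hard in two settings where $H_2$- and $H_\infty$-synthesis are convex: static state feedback and strictly proper full-order output feedback. In both, a semidefinite program guarantees a factor of order $n$, and a sufficiently small multiple of $n$ is NP-hard to achieve. This supports the use of local methods such as that of Dao and Noll, and it limits the global guarantee which any polynomial-time refinement of them could offer. The best constant, the sharpness of the dependence on $k$, and the true approximation factor for polynomially bounded data remain open.
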